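\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Cmc}{\mathcal{C}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Gmc}{\mathcal{G}}
\newcommand{\Hmc}{\mathcal{H}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Wmc}{\mathcal{W}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\cat}{cat}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dive}{div}

\title{Finitely Many Transmissions Under Persistent Disturbances for Generic Multi-Input Plants With Unconstrained Inputs}
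\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much a sensor must tell a controller in order to steer a persistently disturbed plant from a compact set to a neighborhood of a target and keep it there forever. We consider smooth control-affine plants with at least two inputs of unrestricted amplitude. The input vector fields have no common zero and are generic, in the sense of Baire, within a prescribed distribution. For these plants, a globally stabilizing hybrid state feedback with finitely many modes, whose attractor avoids the jump set, can be implemented by transmitting only its mode. The implementation is practically stabilizing, uses no synchronized copies, and makes a bounded total number of transmissions under small persistent disturbances. We also find the exact number of messages needed in two cases. If the distribution is bracket generating, it is the least number of embedded balls covering the initial set, for every drift, every disturbance bound and every scalar output whose range is wider than that of the noise. For mechanical plants on a closed manifold $Q$, with position measurements and small disturbances and noise, it is $\cat(Q)+1$, where $\cat$ is the Lusternik--Schnirelmann category. One packet suffices in both cases. In particular, attitude control on $SO(3)$ with a generic actuator gain takes exactly two bits, whereas a constant gain requires infinitely many transmissions.
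\end{abstract}

\section{Introduction}
\subsection{Background}
Event-Triggered Control (ETC) uses a communication channel only when a condition on the measurements calls for it (cf.~\cite{Tabuada}). In model-based ETC, the controller node bridges the silent intervals by simulating the plant (cf.~\cite{Lunze,Heemels}). Zhu, Casau and Silvestre~\cite{Zhu} extend this architecture to nonlinear plants and hybrid controllers. They assume a finite-time convergent observer, in the expectation that transmissions will then stop altogether when there is no disturbance. They prove robust asymptotic stability, and they name as limitations the need for synchronized copies of the controller and the lack of a lower bound on the inter-transmission time.

With persistent disturbances, one does not expect transmissions to stop. Data-rate theorems require a positive rate for unstable linear plants~\cite{Tatikonda}, and there are counterparts for nonlinear plants with small or bounded inputs~\cite{Nair,Colonius}; see~\cite{Atay} for recent rate--cost bounds. A different obstruction is topological. Continuous feedback cannot globally stabilize a point of a closed manifold~\cite{Bhat}, which is why attitude control uses hybrid feedback~\cite{Mayhew}. The number of continuous pieces in a motion plan is governed by invariants of Lusternik--Schnirelmann type~\cite{Farber,Baryshnikov}.

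\subsection{Motivations}
The expectation in~\cite{Zhu} raises two questions. Can transmissions stop although the disturbance does not? If so, what is the least that has to be transmitted?

A hybrid controller uses measurements for two purposes: to evaluate a continuous feedback law, and to decide which law to use. Model-based ETC spends the channel on the first purpose. We show that, for generic plants with unconstrained inputs, only the second needs the channel. The required information is then a finite total rather than a rate, and in two broad classes of plants it is a topological invariant.

\subsection{Challenges and approaches}
The underlying mechanism is classical. Oscillating inputs move the state along Lie brackets of the input fields~\cite{Sussmann}, and since brackets depend on the state, they can act as feedback. Related effects are used in vibrational control~\cite{Meerkov} and extremum seeking~\cite{Durr}. Three difficulties arise in our setting.

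1) The input fields are not designed, and they must respect the structure of the plant: a torque, for instance, acts only on velocities. Agrachev and Sarychev prove that steering finitely many points with one input is generically possible~\cite{AS20} (see also~\cite{Cuchiero}), and they approximate diffeomorphisms assuming that the Lie algebra of the input fields is suitably dense~\cite{AS22}. Explicit generating pairs on homogeneous spaces are given in~\cite{Jiang,DeTurck}. We need generic density inside a prescribed, possibly integrable, distribution, and obtain it from a perturbation lemma.

2) The approximation must survive an infinite horizon, disturbances, and mode changes at any phase of the oscillation. We prove an integral estimate along all disturbed solutions and combine it with the robustness of well-posed hybrid systems, in the spirit of sample-and-hold analysis~\cite{Sanfelice}.

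3) To meet the topological lower bound, one input must steer a whole contractible set, and the sensor must find out which set contains the state. We use a probing motion for the latter. For mechanical plants, we use a general position argument in phase space for the former.

\subsection{Contributions}
For generic control-affine plants with at least two unconstrained inputs, we prove that: 1) every continuous feedback is reproduced on compact sets by a periodic open-loop input (Theorem~\ref{thm:emulation}); 2) a stabilizing hybrid state feedback with finitely many modes and no jumps on its attractor has a semiglobal practical implementation with finitely many transmissions under small persistent disturbances (Theorem~\ref{thm:hybrid}); 3) the least number of messages is a covering number when the input distribution is bracket generating, and $\cat(Q)+1$ for mechanical plants under small disturbances (Theorems~\ref{thm:balls} and~\ref{thm:cat}). To our knowledge, these are the first results in which the exact communication cost of a persistently disturbed control task is a topological invariant. Proposition~\ref{prop:limits} and Remark~\ref{rem:limits} show that genericity, the second input and the absence of an amplitude constraint are all needed.

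\section{Preliminaries \& Notation}
The Euclidean norm is $|\cdot|$, the distance to a set $\Amc$ is $|\cdot|_{\Amc}$, and $\ball$ is the closed unit ball. Smooth means $C^\infty$. Throughout, $M$ is a connected smooth manifold without boundary, of dimension $n\geq2$, embedded as a closed subset of a Euclidean space. The flow of a vector field $X$ is $e^{tX}$, the derivative of a function $\varphi$ along $X$ is $X\varphi$, and $\ad_XY=[X,Y]$. For $g=(g_1,\dots,g_m)$, $\Lie(g)$ is the real Lie algebra generated by the $g_j$. Its closure for uniform convergence of all derivatives on compact sets is $\overline{\Lie}(g)$, which is again a Lie algebra. A \emph{distribution} is a smooth subbundle of $TM$. It is \emph{bracket generating} if its sections and their iterated brackets span every tangent space.

\begin{definition}
A \emph{ball} in $M$ is a set $\psi(\ball)$, where $\psi:\R^n\to M$ is a smooth embedding. For nonempty compact $K\subset M$, $b(K)$ is the least number of balls whose interiors cover $K$. For a closed connected manifold $Q$, $\cat(Q)+1$ is the least number of open sets that cover $Q$ and are contractible within $Q$.
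\end{definition}

If $M=\R^n$, then $b(K)=1$. If $M$ is compact, then $\cat(M)+1\leq b(M)\leq n+1$. Moreover, $\cat(\mathbb S^r)=1$, $\cat(\mathbb T^r)=r$ and $\cat(SO(3))=3$ (cf.~\cite{Cornea}).

Hybrid systems and their solutions are as in~\cite{Goebel}. Given $\Hmc=(\Cmc,F,\Dmc,G)$ and $\rho>0$, the inflated system $\Hmc^\rho$ is
\begin{align*}
\dot\xi&\in\overline{\mathrm{con}}\,F((\xi+\rho\ball)\cap\Cmc)+\rho\ball&&\xi\in\Cmc+\rho\ball,\\
\xi^+&\in G((\xi+\rho\ball)\cap\Dmc)+\rho\ball&&\xi\in\Dmc+\rho\ball.
\end{align*}
We use the following two published results.

\begin{lemma}[{\cite[Theorem~7.12, Lemma~7.20]{Goebel}}]\label{lem:robust}
Let $\Hmc$ satisfy the hybrid basic conditions and let the compact set $\Amc$ be globally asymptotically stable. There is $\beta\in\mathcal{KL}$ such that, for each compact set and each $\delta>0$, there is $\rho>0$ for which all solutions to $\Hmc^\rho$ from that set satisfy $|\xi(t,j)|_{\Amc}\leq\beta(|\xi(0,0)|_{\Amc},t+j)+\delta$.
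\end{lemma}

\begin{lemma}[{\cite[Theorem~3 of the arXiv version]{AS20}}, cf.~\cite{Sussmann}]\label{lem:extension}
Let $g_1,\dots,g_m$ be smooth and compactly supported, and let $Y_s\in\Lie(g)$ be piecewise constant in $s\in[0,1]$. For each compact $C$ and $\varepsilon>0$, there is an input $v$ such that the flows of $\sum_jv_j(s)g_j$ and of $Y_s$ differ by less than $\varepsilon$ on $C$ for all $s\in[0,1]$.
\end{lemma}

Flows depend continuously on $v\in L^1$, so $v$ can be taken piecewise constant.

\section{Problem Setup}
Consider the plant
\begin{equation}\label{eqn:plant}
\dot x=f(x)+g(x)u+d,\qquad y=h(x)+e,\qquad |d(t)|\leq D,\quad |e(t)|\leq E,
\end{equation}
where $x\in M$, $u\in\R^m$, $g(x)u=\sum_ju_jg_j(x)$, the fields $f,g_j$ are smooth, and $h$ is continuous. The disturbance is a measurable signal in the ambient space that acts through its orthogonal projection onto $T_xM$, also written $d$.

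We fix a distribution $\Delta$ and let $\Gmc$ be the set of $m$-tuples of smooth sections of $\Delta$ with no common zero. With the Whitney $C^\infty$ topology, $\Gmc$ is open in the space of all $m$-tuples and is a Baire space (cf.~\cite[Chapter~2]{Hirsch}). \emph{Generic} means belonging to a residual, hence dense, subset of $\Gmc$.

\begin{remark}
The choice $\Delta=TM$ imposes no structure. If a nominal plant $\dot x=f(x)+g_0(x)u$ has independent input fields and $\Delta$ is their span, then each $g\in\Gmc$ has the form $g_0(x)\Gamma(x)$. Genericity then concerns only the actuator gain $\Gamma$, which may be arbitrarily close to the identity.
\end{remark}

A \emph{transcript} is a locally finite list of transmission times and packet contents. A \emph{protocol} consists of a sensor node, which maps $y$ causally to a transcript, and a controller node, which maps the transcript causally to a locally bounded measurable input. Both maps are deterministic and may have unlimited memory. We require only that $x(0)$, $d$ and $e$ determine a unique maximal run, which depends causally on $(d,e)$.

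\begin{definition}
Let $K\subset M$ be nonempty and compact and let $B$ be a ball. A protocol \emph{solves the task} $(K,B)$ if there is $T$ such that every run from $K$ exists for all time and satisfies $x(t)\in B$ for $t\geq T$. The \emph{message number} $N^\star$ is the least number of distinct transcripts, over all runs from $K$, of such a protocol.
\end{definition}

Transcripts cover the whole time axis, and information carried by timing or by silence is counted. Thus $\log_2N^\star$ is the total number of bits ever conveyed. For familiar plants, no finite number is enough.

\begin{proposition}\label{prop:limits}
Let $D>0$, and suppose that either
\begin{itemize}
\item[(a)] $M=\R^n$, $g$ is constant, and $f(x)=Ax$ with $A$ not Hurwitz; or
\item[(b)] for some smooth volume near $B$, $\dive(f+gu)\geq0$ on $B$ for every input value $u$ that the controller may use.
\end{itemize}
Then each protocol that solves $(K,B)$ has a run with infinitely many transmissions.
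\end{proposition}
\begin{IEEEproof}
Take a run with $e=0$ and a time $t_0\geq T$. We claim that $d$ can be changed after $t_0$ so that a packet is sent after $t_0$. Otherwise, all such changes give the same transcript and the same input, and all the resulting solutions stay in $B$.

In case (a), differences of these solutions obey $\dot\xi=A\xi+d-d'$, whose reachable set is unbounded, a contradiction. In case (b), the states reachable at $t_0+1$ contain an open set, since $d$ acts in all directions. There is a smooth field $Z$ with $|Z|\leq D$ and $\dive Z>0$ on $B$: integrate the volume density along one coordinate of the ball, divide by the density, cut off and rescale. With $d=Z(x)$, the volume of that open set grows exponentially while it stays in $B$, again a contradiction.

Apply the claim repeatedly, each time at least one time unit after the new packet. By causality, the limiting disturbance produces infinitely many packets.
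\end{IEEEproof}

\begin{remark}\label{rem:limits}
Let $f(x)=x$ on $\R^n$. If inputs are confined to a given bounded set, then (b) holds for all $g$ near a constant tuple. If $m=1$, then (b) holds with unconstrained inputs for all $g$ near a nonzero constant field. Indeed, flow-box coordinates for $g$ can then be taken $C^2$-close to linear ones near $B$, and in them $\dive g=0$ and $\dive f>0$. In both situations, finiteness fails on an open set of plants.
\end{remark}

Accordingly, we take $m\geq2$ from now on and prescribe no bound on $u$. Our goal is to show that finiteness is then generic, and to compute $N^\star$.

\section{Main Results}
We first show that continuous feedback needs no communication. We then implement hybrid controllers, and finally count messages. The only property of $g$ that we use is the following.

\begin{assumption}\label{ass:rich}
Every smooth section of $\Delta$ belongs to $\overline{\Lie}(g)$.
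\end{assumption}

\begin{lemma}\label{lem:generic}
For every distribution $\Delta$ and every $m\geq2$, Assumption~\ref{ass:rich} holds for generic $g\in\Gmc$.
\end{lemma}
\begin{IEEEproof}
Let $U$ range over the open rational coordinate balls of a countable atlas whose closures lie in their charts. Let $\Wmc(U,j,k)$ be the open set of $g\in\Gmc$ for which the $k$th coordinate of $g_j$ has no zero on $\overline U$. Let $M_r$, $r\geq1$, be a compact exhaustion of $M$. For a section $X$ of $\Delta$ supported in $U$, let $\Omc(X,r)$ be the set of $g$ for which some $Y\in\Lie(g)$ satisfies $\|Y-X\|_{C^r(M_r)}<1/r$. This set is open.

We claim that $\Omc(X,r)\cap\Wmc(U,j,k)$ is dense in $\Wmc(U,j,k)$. Granting this, let $X$ range over a countable dense family of sections supported in $U$, and remove from $\Gmc$ the countably many nowhere dense sets $\Wmc(U,j,k)\setminus\Omc(X,r)$. For a remaining $g$, each point of $M$ lies in some $U$ with $g\in\Wmc(U,j,k)$, and $\overline{\Lie}(g)$ contains all sections supported in that $U$. A partition of unity gives all compactly supported sections, and these are dense among all sections.

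To prove the claim, fix $g\in\Wmc(U,j,k)$, put $a=g_j$, and let $c$ be another member of $g$. There is a smooth function $\varphi$ on $M$ with $a\varphi=1$ on $U$. Indeed, extend $a$ from $\overline U$ to a bounded field on $\R^n$ whose $k$th coordinate is bounded away from zero, take the signed flow time from the hyperplane $x_k=0$, and cut off. Let $\chi$ be smooth, supported in $U$ and equal to $1$ on the support of $X$. Define sections of $\Delta$ by
\[
Z=\tfrac12X-\tfrac14(X\varphi)a,\qquad Y_1=Z+\chi a,\qquad Y_2=Z-\chi a.
\]
Since $Z\varphi=\frac14X\varphi$,
\begin{equation}\label{eqn:polar}
(Y_1\varphi)Y_1-(Y_2\varphi)Y_2=2\chi\bigl(Z+(Z\varphi)a\bigr)=X.
\end{equation}
Replace $c$ by
\[
c_\omega=c+2\omega^{-s}\bigl(\cos(\omega\varphi)Y_1+\cos(2\omega\varphi)Y_2\bigr).
\]
The change is supported in $\overline U$ and is $O(1/\omega)$ in $C^{s-1}$. Given a neighborhood of $g$, we can therefore fix $s\geq r+1$ so that the new tuple lies in it for all large $\omega$.

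For $\kappa\in\{1,2\}$, choose a complex polynomial $p_\kappa$ such that $p_\kappa-1$ vanishes to order $s+r+1$ at $\iu\kappa$, and $p_\kappa$ vanishes to that order at the other four points of $\{0,\pm\iu,\pm2\iu\}$. For each polynomial $p$, each integer $l$ and each $Y$ supported in $U$, the identity $a\varphi=1$ gives
\[
p(\ad_a/\omega)\bigl(e^{\iu l\omega\varphi}Y\bigr)=e^{\iu l\omega\varphi}\,p(\iu l+\ad_a/\omega)Y .
\]
Expanding $p_\kappa$ at the five points, we obtain, in $C^{r+1}(M_r)$,
\[
W_\kappa:=\omega^sp_\kappa(\ad_a/\omega)c_\omega=e^{\iu\kappa\omega\varphi}Y_\kappa+O(\omega^{-r-1}).
\]
The real and imaginary parts of $W_\kappa$ belong to $\Lie(a,c_\omega)$. The leading term is $O(\omega^{r+1})$ in $C^{r+1}$, and $[\cos(\theta)Y,\sin(\theta)Y]=(Y\theta)Y$ for every function $\theta$. Hence, in $C^r(M_r)$,
\[
(\kappa\omega)^{-1}[\operatorname{Re}W_\kappa,\operatorname{Im}W_\kappa]=(Y_\kappa\varphi)Y_\kappa+O(1/\omega).
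\]
By~\eqref{eqn:polar}, the new tuple lies in $\Omc(X,r)$ for large $\omega$.
\end{IEEEproof}

A \emph{motion} is the flow $\Phi_s$, $s\in[0,1]$, of a field that is piecewise constant in $s$ and whose values are compactly supported elements of $\overline{\Lie}(g)$. Motions can be reversed and, after rescaling time, concatenated. A short burst of input reproduces any motion despite the drift and the disturbance.

\begin{lemma}\label{lem:burst}
Let $\Phi$ be a motion, $C\subset M$ compact, $D\geq0$ and $\varepsilon>0$. There is a piecewise constant $v$ on $[0,1]$ such that the flow $\phi_s$ of $g(x)v(s)$ is defined on $C$ and satisfies $|\phi_s-\Phi_s|\leq\varepsilon$ there. Moreover, the following holds for all small $\theta>0$ and the input $u(t)=v(t/\theta)/\theta$. If a solution to~\eqref{eqn:plant} has $x(\theta s_0)=\phi_{s_0}(p)$ for some $p\in C$ and $s_0\in[0,1]$, then it exists up to time $\theta$ and $|x(\theta s)-\phi_s(p)|\leq\varepsilon$ for $s\in[s_0,1]$.
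\end{lemma}
\begin{IEEEproof}
Take a compact neighborhood of $\bigcup_s\Phi_s(C)$. Approximate the field of the motion on it by elements of $\Lie(g)$, and multiply $g$ by a cutoff that equals $1$ near it. Gronwall's inequality and Lemma~\ref{lem:extension} give the first statement, because sufficiently accurate trajectories stay in the neighborhood. In the time $s=t/\theta$, the plant reads $dx/ds=g(x)v(s)+\theta(f(x)+d)$. With $v$ fixed, Gronwall's inequality bounds the deviation from $\phi_s(p)$ by $O(\theta)$, uniformly in $p$, $s_0$ and $d$.
\end{IEEEproof}

A feedback law contributes a section $X$ of $\Delta$ to the dynamics. The next result replaces it by an input that does not depend on the state.

\begin{theorem}\label{thm:emulation}
Let Assumption~\ref{ass:rich} hold. For each continuous section $X$ of $\Delta$, compact $C\subset M$, $D\geq0$ and $\varepsilon>0$, there is a periodic piecewise constant input $u$ such that every solution $x:[t_0,t_1]\to C$ to~\eqref{eqn:plant} with $t_1-t_0\leq1$ satisfies
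\begin{equation}\label{eqn:emulation}
\left|\int_{t_0}^{t_1}\bigl(g(x(t))u(t)-X(x(t))\bigr)\,dt\right|\leq\varepsilon .
\end{equation}
\end{theorem}
\begin{IEEEproof}
By uniform approximation on $C$, we may assume that $X$ is smooth and compactly supported. Let $V$ be the set of points at Riemannian distance less than $1$ from $C$; its closure is compact. The period $P$ will be small, and the constants in $O(\cdot)$ depend only on $f,X,C,D$. Apply Lemma~\ref{lem:burst} to $\Phi_s=e^{sPX}$ on $\overline V$, with accuracy $P^2$ and $\theta\leq P^2$. Then
\begin{equation}\label{eqn:expansion}
\phi_s(p)=p+sPX(p)+O(P^2)\qquad\forall p\in\overline V.
\end{equation}
Let $u$ be $P$-periodic, equal to $v(t/\theta)/\theta$ on $[0,\theta)$ and to zero on $[\theta,P)$.

For small $P$ we have $C\subset\phi_s(V)$ for every $s$. Indeed, $\phi_s(V)$ is open, its boundary lies in $\phi_s(\partial V)$, and $\phi_s$ moves points by a Riemannian distance less than $1/2$. The Riemannian ball of radius $1/2$ about $p\in C$ is connected, contains $\phi_s(p)$ and misses $\phi_s(\partial V)$. It therefore lies in $\phi_s(V)$.

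Thus Lemma~\ref{lem:burst} applies to a solution in $C$ from any instant of a burst. By~\eqref{eqn:expansion}, the increment of $x$ over any part of a burst is $O(P)$. Over a whole burst starting at $kP$, it is $PX(x(kP))+O(P^2)$. These increments differ from the corresponding integrals of $g(x)u$ by $O(\theta)$. Between bursts $\dot x=O(1)$, so $x$ varies by $O(P)$ within a period. Each whole period therefore contributes $O(P^2)$ to~\eqref{eqn:emulation}, and there are at most $1/P$ of them. At most two periods are incomplete, and each contributes $O(P)$. The total is $O(P)$.
\end{IEEEproof}

\begin{corollary}\label{cor:tracking}
Let $X(t,\cdot)$, $t\in[0,T]$, be sections of $\Delta$, smooth in $(t,x)$ on each of finitely many closed time intervals. Suppose that the flow $\Psi_t$ of $f+X$ is defined on a compact set $C$ up to time $T$. For each $\varepsilon>0$ there is $D_0>0$ such that, for every $g$ satisfying Assumption~\ref{ass:rich}, some piecewise constant input ensures $|x(t)-\Psi_t(x(0))|\leq\varepsilon$ on $[0,T]$ whenever $x(0)\in C$ and $D\leq D_0$.
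\end{corollary}
\begin{IEEEproof}
Work on a compact neighborhood of $\bigcup_t\Psi_t(C)$. Divide $[0,T]$ into $k$ intervals of length at most $1$ on which $X$ varies in time by at most $\eta$. On each, freeze $X$ and use Theorem~\ref{thm:emulation} with accuracy $\eta/k$. As long as $x$ stays in the neighborhood, it satisfies the integral equation of $f+X$ up to an error $\eta(1+T)+D_0T$. For small $\eta$ and $D_0$, Gronwall's inequality gives the bound and prevents $x$ from leaving.
\end{IEEEproof}

We now turn to hybrid controllers. Let $\Imc\subset\mathbb N$ be a finite set of modes, let $X_\ell$, $\ell\in\Imc$, be continuous sections of $\Delta$, and put $F_\ell=f+X_\ell$. For instance, $X_\ell=g_0\kappa(\ell,\cdot)$ for a feedback law $\kappa$ designed for a nominal plant. The nominal closed loop $\Hmc_0$ is
\begin{align*}
\dot x&=F_\ell(x),&\dot\ell&=0&&(x,\ell)\in\Cmc_0,\\
x^+&=x,&\ell^+&\in G_c(x,\ell)&&(x,\ell)\in\Dmc_0.
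\end{align*}

\begin{assumption}\label{ass:nominal}
The sets $\Cmc_0,\Dmc_0$ are closed and their union is $M\times\Imc$. The map $G_c:\Dmc_0\rightrightarrows\Imc$ has nonempty values and a closed graph. A compact set $\Amc_0$ disjoint from $\Dmc_0$ is globally asymptotically stable for $\Hmc_0$.
\end{assumption}

Suppose that $y=x+e$, and consider the following implementation. The sensor stores a mode $\ell$, initially any $\ell_0\in\Imc$. At each time $k\tau$, it takes a point $\hat x\in M$ nearest to $y$. While $(\hat x,\ell)\in\Dmc_0$, it replaces $\ell$ by an element of $G_c(\hat x,\ell)$. It transmits the resulting mode if $k=0$ or if the mode has changed. The controller node applies a stored periodic input $u_\ell$, with any phase, where $\ell$ is the last mode received.

\begin{theorem}\label{thm:hybrid}
Let Assumption~\ref{ass:nominal} hold, and let $\beta$ come from Lemma~\ref{lem:robust}. For each compact $K\subset M$ and $\delta>0$, there are $D,E,\tau>0$ and $J\in\mathbb N$ with the following property. For every $g$ satisfying Assumption~\ref{ass:rich}, there are periodic piecewise constant inputs $u_\ell$ such that every run from $K$ exists for all time and satisfies
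\begin{equation}\label{eqn:KL}
|(x(t),\ell(t))|_{\Amc_0}\leq\beta\bigl(|(x(0),\ell_0)|_{\Amc_0},t\bigr)+\delta\qquad\forall t\geq0.
\end{equation}
Each run has at most $J+1$ transmissions. They are at least $\tau$ apart, and none occurs after time $J$.
\end{theorem}
\begin{IEEEproof}
The updates at a sampling time terminate. Otherwise $\Hmc_0$ would have a complete solution that only jumps and stays in $\Dmc_0$, which is at positive distance from $\Amc_0$.

Decrease $\delta$ so that this distance exceeds $2\delta$. Take $\rho\leq\delta/2$ from Lemma~\ref{lem:robust} for the set $K\times\Imc$ and the tolerance $\delta/2$. The solutions to $\Hmc_0^\rho$ from $K\times\Imc$ are uniformly bounded. Let $C\subset M$ be a compact set containing all points of $M$ within distance $1$ of their first components. Choose $0<\eta<\min\{\rho,1\}$ so that $|F_\ell(x)-F_\ell(x')|\leq\rho/3$ for all $\ell$ and all $x,x'\in C$ with $|x-x'|\leq\eta$. Set
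\[
L=\rho+\max_{\ell\in\Imc,\,x\in C}|F_\ell(x)|,\quad D=\frac\rho3,\quad E=\frac\eta8,\quad\tau=\min\Bigl\{1,\frac{\eta}{4L}\Bigr\},\quad\varepsilon=\frac{\rho\tau}3.
\]
Let $u_\ell$ be given by Theorem~\ref{thm:emulation} for $X_\ell,C,D,\varepsilon$.

Given a run, we construct by induction a solution $(z,\ell)$ to $\Hmc_0^\rho$ with $z=x$ at all sampling times. Suppose that it has been constructed up to time $k\tau$. Since $|\hat x-x(k\tau)|\leq2E=\eta/4$, each update of the mode is a jump of $\Hmc_0^\rho$ that leaves $z$ fixed. After the updates, $(\hat x,\ell)\in\Cmc_0$. For $t\in[k\tau,(k+1)\tau]$, put
\[
w(t)=\int_{k\tau}^t\bigl(g(x)u_\ell-X_\ell(x)\bigr)\,ds .
\]
As long as $x$ stays in $C$, we have $|w|\leq\varepsilon$ and hence $|x(t)-x(k\tau)|\leq L\tau\leq\eta/4$. So $x$ stays in $C$ on the whole interval. Define
\[
z(t)=x(t)-w(t)+\frac{t-k\tau}{\tau}\,w((k+1)\tau).
\]
Then $z=x$ at both ends, $|z-x|\leq2\varepsilon\leq\eta/4$, and $|z-\hat x|\leq\rho$. Moreover,
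\[
|\dot z-F_\ell(\hat x)|\leq|F_\ell(x)-F_\ell(\hat x)|+D+\varepsilon/\tau\leq\rho .
\]
Thus $(z,\ell)$ flows according to $\Hmc_0^\rho$, which completes the induction.

Lemma~\ref{lem:robust} and $|z-x|\leq\delta/2$ give~\eqref{eqn:KL}. Choose $J$ with $\beta(\max_{K\times\Imc}|\cdot|_{\Amc_0},J)\leq\delta$. For $t+j\geq J$, the point $(z,\ell)$ is within $3\delta/2$ of $\Amc_0$ and so lies outside $\Dmc_0+\rho\ball$. Hence there are at most $J$ updates, all before time $J$.
\end{IEEEproof}

\begin{remark}
The constants $D,E,\tau,J$ depend only on $\Hmc_0$, $K$ and $\delta$. In particular, the disturbance margin does not deteriorate as $g$ approaches a nongeneric tuple; only the inputs do. The controller logic runs at one node, and the nodes share no model state and no clock.
\end{remark}

It remains to find the least number of messages. The lower bound is the usual argument from motion planning (cf.~\cite{Farber}), and it holds for every plant.

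\begin{lemma}\label{lem:lower}
Suppose that, from each point of $K$, one of $N$ given inputs steers the undisturbed plant into $B$ at time $T$. Then $N\geq b(K)$. In particular, $N^\star\geq b(K)$.
\end{lemma}
\begin{IEEEproof}
Let $B'$ be a ball whose interior contains $B$. Let $O_\ell$ be the set of states whose undisturbed solution under the $\ell$th input exists up to time $T$ and ends in the interior of $B'$. These open sets cover $K$, so there are compact sets $K_\ell\subset O_\ell$ that cover $K$. Cut off $f$ and $g$ outside a compact neighborhood of the trajectories from $K_\ell$. The time-$T$ map becomes a diffeomorphism $\Psi_\ell$ of $M$, and $K_\ell$ lies in the interior of the ball $\Psi_\ell^{-1}(B')$. The last statement follows because each transcript determines one input.
\end{IEEEproof}

For scalar $h$, write $\osc h=\sup_Mh-\inf_Mh$. The next theorem assumes no observability and places no smallness condition on the disturbance.

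\begin{theorem}\label{thm:balls}
Let $\Delta$ be bracket generating and let Assumption~\ref{ass:rich} hold. Let $f$, $D$, $K$ and $B$ be arbitrary, and let $h$ be scalar. If $\osc h>2E$, then
\[
N^\star=b(K),
\]
and the minimum is attained with one packet and bounded piecewise constant inputs. If $\osc h\leq2E$, then the task is solvable if and only if $b(K)=1$.
\end{theorem}
\begin{IEEEproof}
The Lie algebra generated by the sections of $\Delta$ is a $C^\infty(M)$-module, by induction on the identity $\varphi[X,Y]=[X,\varphi Y]-(X\varphi)Y$. It spans every tangent space, so it contains all compactly supported fields, and so does $\overline{\Lie}(g)$. The end maps of motions therefore have open orbits on the space of ordered pairs of distinct points. This space is connected because $n\geq2$, so they act transitively on it. By Lemma~\ref{lem:burst}, the disturbed plant can reproduce any motion on any compact set to any accuracy.

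First, we steer and hold without measurements. Write $B=\psi(\ball)$ and $B_0=\psi(\frac12\ball)$. A radial contraction is a motion that carries $B_0$ into its interior without leaving $B_0$. An accurate reproduction returns every solution from $B_0$ to $B_0$ and keeps it in $B$ meanwhile. Its periodic repetition keeps these solutions in $B$ forever.

Let $B_1,\dots,B_{b(K)}$ be balls whose interiors cover $K$. Some motion carries the center of $B_\ell$ to $\psi(0)$, and hence a neighborhood of that center into the interior of $B_0$. Precede it by a radial contraction of $B_\ell$, reproduce the result, and append the periodic input. This gives an input $u_\ell$ that solves the task from all of $B_\ell$. If $b(K)=1$, no measurement is needed.

Next, suppose that $\osc h>2E$; we identify a suitable $\ell$. Choose $\sigma>0$ with $2E+2\sigma<\osc h$. Choose $\lambda>0$ so that, for each $p\in K$, the set $M\cap(p+2\lambda\ball)$ lies in some $B_\ell$. By transitivity, for $p,p'\in K$ with $|p-p'|\geq\lambda$, some end map $\Theta$ of a motion satisfies
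\begin{equation}\label{eqn:separate}
|h(\Theta(p))-h(\Theta(p'))|>2E+2\sigma .
\end{equation}
By compactness, finitely many maps $\Theta_1,\dots,\Theta_k$ serve for all such pairs. Concatenate their motions, following each by its reverse. Starting at time $0$, the controller reproduces this motion so accurately that, at fixed times $t_1<\dots<t_k<T_0$ and for all runs from $K$,
\[
|h(x(t_i))-h(\Theta_i(x(0)))|\leq\sigma,\qquad|x(T_0)-x(0)|\leq\lambda .
\]
The sensor selects $p\in K$ with $|y(t_i)-h(\Theta_i(p))|\leq E+\sigma$ for all $i$. The point $x(0)$ qualifies, and by~\eqref{eqn:separate} every qualifying point is within $\lambda$ of it. At time $T_0$, the sensor transmits an index $\ell$ with $M\cap(p+2\lambda\ball)\subset B_\ell$. Then $x(T_0)\in B_\ell$, and the controller applies $u_\ell$. There are at most $b(K)$ transcripts, which is optimal by Lemma~\ref{lem:lower}.

Finally, if $\osc h\leq2E$, the noise can hold $y$ at the midpoint of the range of $h$ along every trajectory. The input generated by this constant output must then work for all of $K$, and Lemma~\ref{lem:lower} gives $b(K)=1$.
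\end{IEEEproof}

Mechanical plants are not covered by Theorem~\ref{thm:balls}, since forces span an integrable distribution. Let $Q\subset\R^\nu$ be a closed connected manifold of dimension $r\geq1$, and let $M=TQ$, with state $x=(q,v)$. A field on $TQ$ is of \emph{second order} if it gives $\dot q=v$. Such a field is determined by its covariant acceleration $\nabla_tv$. We call the plant \emph{mechanical} if $f$ is of second order and $\Delta$ is tangent to the fibers of $TQ$ and has rank $r$. The second-order fields are then exactly the fields $f+X$ with $X$ a section of $\Delta$.

A contraction of a subset of $Q$ may let points collide and separate again, which no flow on $Q$ can do. The next lemma uses the velocity to tell such points apart.

\begin{lemma}\label{lem:mechanical}
Let $C$ be a compact subset of an open set $U$ that is contractible within $Q$. Let $R\geq0$, and let $O\subset TQ$ be an open neighborhood of a point $(q^\star,0)$. There is a time-dependent second-order field, smooth on each of finitely many closed time intervals, whose flow carries $\{(q,v):q\in C,\ |v|\leq R\}$ into $O$.
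\end{lemma}
\begin{IEEEproof}
First, we lower the dimension. Choose a compact $r$-dimensional submanifold $W$ with boundary such that $C\subset W\subset U$. Since $Q$ is connected and not contractible, each component of $W$ has nonempty boundary. Hence $W$ has a Morse function that is constant, maximal and regular on $\partial W$ and has no critical point of index $r$ (cf.~\cite[Section~8]{Milnor}). Let $w$ be its negative gradient, extended smoothly to $Q$. The sets $e^{tw}(W)$ decrease to a compact set $S\subset U$. This set is the union of the unstable manifolds of the critical points, and these have dimension at most $r-1$.

Under the acceleration $\nabla_tv=\nabla_vw-k(v-w(q))$, the quantity $|v-w(q)|$ decays like $e^{-kt}$. So $q(t)=e^{tw}(q(0))+O(1/k)$ on bounded time intervals, uniformly for $|v(0)|\leq R$. Apply this law for a long time, and then for one time unit with $w$ replaced by $0$. For large $k$, the given set is carried into any prescribed neighborhood of $\{(p,0):p\in S\}$. By continuity of flows, it now suffices to carry this last set into $O$.

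Next, we put a contraction in general position. Let $H:\R\times U\to Q$ be smooth, with $H(t,p)=p$ for $t\leq1/4$ and $H(t,p)=q^\star$ for $t\geq3/4$. Let $\pi$ be the projection of a tubular neighborhood of $Q$ onto $Q$. Let $\chi$ be smooth, zero for $t\leq1/8$ and equal to $1$ for $t\geq1/4$. For a small pair $\alpha=(\alpha_0,\alpha_1)$ of affine maps of $\R^\nu$ and $t\in(-1,2)$, set
\[
H_\alpha(t,p)=\pi\bigl(H(t,p)+\chi(t)(\alpha_0(p)+t\alpha_1(p))\bigr),\qquad Z_\alpha=(H_\alpha,\partial_tH_\alpha)\in TQ .
\]
Then $Z_\alpha(0,p)=(p,0)$, and $Z_\alpha(1,p)\in O$ for small $\alpha$. For $t\leq1/4$, the map $H_\alpha(t,\cdot)$ is the restriction of a map $C^1$-close to the identity of $Q$, so $Z_\alpha(t,\cdot)$ is an injective immersion.

For fixed $t\geq1/4$, the perturbation and its time derivative, $(\alpha_0+t\alpha_1,\alpha_1)$, form an arbitrary pair of affine maps. Affine maps take arbitrary values at two distinct points and have arbitrary $1$-jets at one point, and the tangent map of $\pi$ is a submersion onto $TQ$. This has two consequences.
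\begin{itemize}
\item For $p\neq p'$, the map $\alpha\mapsto(Z_\alpha(t,p),Z_\alpha(t,p'))$ is a submersion. The diagonal has codimension $2r$, while the triples $(t,p,p')$ with $p,p'\in S$ range over finitely many manifolds of dimension at most $2r-1$.
\item The map from $\alpha$ to the $1$-jet of $Z_\alpha(t,\cdot)$ at $p$ is a submersion. Noninjective linear maps $\R^r\to\R^{2r}$ form finitely many manifolds of codimension at least $r+1$, while the pairs $(t,p)$ with $p\in S$ range over finitely many manifolds of dimension at most $r$.
\end{itemize}
By Sard's theorem, almost every small $\alpha$ avoids both degeneracies. For such an $\alpha$, the map $(t,p)\mapsto(t,Z_\alpha(t,p))$ is injective on the compact set $[0,1]\times S$ and is an immersion at each of its points. It therefore embeds a neighborhood of this set in $\R\times TQ$.

On the image, the acceleration $\nabla_t\partial_tH_\alpha$ is a smooth function of $(t,q,v)$. Extend it, from a smaller neighborhood of the image of $[0,1]\times S$, to a smooth compactly supported acceleration on $\R\times TQ$. The curves $Z_\alpha(\cdot,p)$, $p\in S$, are trajectories of the resulting second-order field, and they lead from $(p,0)$ into $O$.
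\end{IEEEproof}

\begin{theorem}\label{thm:cat}
Consider a mechanical plant with $y=q+e$. Let $K=\{(q,v):|v|\leq R\}$, and let $B$ be a ball whose interior contains a point $(q^\star,0)$. There are $D_0,E_0>0$ such that, for every $g$ satisfying Assumption~\ref{ass:rich} and all $D\leq D_0$ and $E\leq E_0$,
\[
N^\star=\cat(Q)+1 .
\]
The minimum is attained with one packet, sent at time $0$, and bounded piecewise constant inputs.
\end{theorem}
\begin{IEEEproof}
The interior of a ball in $TQ$ meets the zero section in an open set that is contractible within $Q$: contract it in the ball and project. Hence $b(K)\geq\cat(Q)+1$, and Lemma~\ref{lem:lower} gives the lower bound.

Take a smooth second-order field $F$ for which $(q^\star,0)$ is locally asymptotically stable, such as a proportional--derivative law in a chart. Choose a compact neighborhood $C_0$ of $(q^\star,0)$ in the basin of attraction whose forward orbit has compact closure in the interior of $B$. Choose $P>0$ so that $e^{PF}(C_0)$ lies in the interior of $C_0$. For small $D$, Corollary~\ref{cor:tracking} gives an input on $[0,P]$ that returns all solutions from $C_0$ to $C_0$ without leaving $B$. Its periodic repetition keeps them in $B$ forever.

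Cover $Q$ by the interiors of $\cat(Q)+1$ compact sets $C_\ell$, $\ell\geq1$, each contained in an open set that is contractible within $Q$. Apply Lemma~\ref{lem:mechanical} with $O$ the interior of $C_0$, and then Corollary~\ref{cor:tracking}. For small $D$, we obtain an input that steers all solutions from $\{q\in C_\ell,\ |v|\leq R\}$ into $C_0$. Append the periodic input and call the result $u_\ell$. The finitely many restrictions on $D$ do not depend on $g$.

For small $E_0$, each subset of $Q$ of diameter at most $2E_0$ lies in some $C_\ell$. The sensor transmits an index $\ell$ with $Q\cap(y(0)+E_0\ball)\subset C_\ell$, and the controller applies $u_\ell$.
\end{IEEEproof}

\begin{remark}
By Lemma~\ref{lem:generic}, one residual set of tuples $g$ serves for all drifts, outputs, controllers and tasks. For a fixed task, the conclusions of Theorems~\ref{thm:hybrid}--\ref{thm:cat} hold on an open and dense set. Indeed, the inputs are bounded and the runs stay in a compact set, so a $C^0$-small change of $g$ acts as a small additional disturbance. It suffices to halve $D$ in Theorem~\ref{thm:hybrid} and $D_0$ in Theorem~\ref{thm:cat}, and to design for $D+1$ in Theorem~\ref{thm:balls}.
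\end{remark}

\section{Application}
We revisit the two classes of plants treated in~\cite{Zhu}. In both, an arbitrarily small change of the actuator gain turns an infinite communication cost into a finite one.

\subsection{Regulation of a linear plant}
Consider $\dot x=Ax+G\Gamma(x)u+d$, where $(A,G)$ is stabilizable, $A$ is not Hurwitz, and $G$ has full column rank $m\geq2$.

\begin{corollary}
Let $K$ be nonempty and compact, and let $B$ be a ball with the origin in its interior. There is $D>0$ such that, for generic $\Gamma$, one periodic input solves the task with no transmission. For $\Gamma\equiv I$, each protocol that solves it has a run with infinitely many transmissions.
\end{corollary}
\begin{IEEEproof}
Apply Lemma~\ref{lem:generic} and Theorem~\ref{thm:hybrid} with $\Delta=\operatorname{im}G$, a single mode given by a stabilizing linear feedback, and $\Dmc_0=\emptyset$. The initial packet is always the same and can be omitted. The second statement is Proposition~\ref{prop:limits}(a).
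\end{IEEEproof}

\subsection{Attitude control of a rigid body}
Let $Q$ be $SO(3)$ or the group $\mathbb S^3$ of unit quaternions, and identify $TQ$ with $Q\times\R^3$ through the angular velocity $\omega$. Consider the usual kinematics together with $\dot\omega=\Gamma(q,\omega)u$, disturbed as in~\eqref{eqn:plant}.

The synergistic controller used in~\cite{Zhu} has two modes and a continuous feedback law, and its attractor is disjoint from its jump set. If $(q,\omega)$ is measured and $\Gamma$ is generic, Theorem~\ref{thm:hybrid} implements it by sending its logic variable finitely many times. The optimal protocol does not need $\omega$ or an observer for it.

\begin{corollary}
Let only the attitude be measured. Let $K=\{|\omega|\leq R\}$, and let $B$ be a ball with a rest state in its interior. For all sufficiently small $D,E>0$ and generic $\Gamma$, the task requires exactly one bit on $\mathbb S^3$ and exactly two bits on $SO(3)$. For constant $\Gamma$, each protocol that solves it has a run with infinitely many transmissions.
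\end{corollary}
\begin{IEEEproof}
Lemma~\ref{lem:generic} and Theorem~\ref{thm:cat} give $N^\star=2$ and $N^\star=4$, respectively. For constant $\Gamma$, the drift and the input fields preserve the product of Haar and Lebesgue measure, so Proposition~\ref{prop:limits}(b) applies.
\end{IEEEproof}

\section{Conclusion}
For generic control-affine plants with at least two unconstrained inputs, the state dependence of the actuators can do the work of continuous feedback, and only discrete decisions have to cross the channel. Transmissions can then stop while disturbances persist. For bracket generating and for mechanical plants, we found the exact number of messages, and it is determined by topology.

The limitations are that: 1) the results are semiglobal and practical; 2) the inputs are large and fast and rely on accurate knowledge of $g$, and we give no bound on their amplitude or on the admissible model error; and 3) Theorem~\ref{thm:hybrid} uses noisy state measurements and controllers with finitely many modes. By Remark~\ref{rem:limits}, large inputs cannot be avoided in general. The least amplitude at which the communication cost of a given plant becomes finite remains to be determined.

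\end{document}
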